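# THE VARIATION OF THE PENALIZED SOLUTION SETS FOR THE STRONGLY CONVEX MULTIOBJECTIVE OPTIMIZATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how much the set of weak efficient solutions can move during a run of the penalty function method. We consider $r$ differentiable, strongly convex objectives of $k$ variables, a convex penalty function, and an increasing sequence of penalty parameters. We show that the Hausdorff distances between consecutive solution sets are summable to the power $p=\min\{k,r+1\}$, with a bound that depends on neither the penalty function nor the parameters. In particular, at most $O(\varepsilon^{-p})$ steps move the solution set by $\varepsilon$ or more. Moreover, for all $k\ge2$ and $r\ge1$, the exponent $p$ cannot be lowered, even for quadratic objectives on a ball and geometrically growing parameters.

2020 Mathematics Subject Classification: 90C29, 90C25, 90C31, 52A20.

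Keywords and phrases: multiobjective optimization, penalty function, weak efficient solution, Hausdorff distance, $p$-variation.

## 1. Introduction

The penalty function method replaces the constraint of a multiobjective problem by a term $tP$, added to every objective. As $t$ grows, the set $S(t)$ of weak efficient solutions of the penalized problem traces a path in the space of sets.

The limit points produced by this method and its variants have been studied by several authors (see, for instance, [5, 7, 9, 13]). Luong and An [9] proved that every cluster point of penalized weak efficient solutions is weak efficient for the original problem. Under convexity and coercivity assumptions, they also enclosed the sets $S(t)$ in balls that decrease with $t$. The sets $S(t)$ themselves need not be nested, and we ask how much they can oscillate inside these balls. No rate of convergence can hold uniformly in $P$, since replacing $P$ by $cP$ replaces $S(t)$ by $S(ct)$. The total movement of $S(t)$, however, is unchanged by this substitution, so it may have a uniform bound.

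For one strongly convex objective, the squares of the step lengths have a bounded sum. This follows from a classical monotonicity argument, which appears in Halpern [6] and which Kohlenbach [8] used to obtain uniform rates of metastability. On the other hand, Torralba [12] showed that the path can have infinite length, and Bolte and Pauwels [2] gave smooth examples. These results concern one moving point. They do not bound the movement of a set, because a different part of the set may move at each step. We know of no earlier bound of this kind for the sets $S(t)$.

Let $P$ be convex, let the $r$ objectives be differentiable and strongly convex on $\mathbb R^k$, and put $p=\min\{k,r+1\}$. We show the following: (1) for every increasing sequence $\{t_n\}_n$, the sum $\sum_n d_H(S(t_n),S(t_{n+1}))^p$ is bounded independently of $P$ and of $\{t_n\}_n$; (2) for $k\ge2$, there is a fixed quadratic problem for which every nonincreasing $p$-summable sequence is, up to a constant factor, a lower bound for the step lengths of some run; (3) for the same problem, every exponent below $p$ fails for a suitable $P$, even when $t_n=2^n$. Thus each additional objective raises the exponent by one until it reaches the number of variables, after which further objectives affect only the constant. The proof of this saturation is the main part of the work.

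Section 2 fixes the assumptions and recalls some standard facts. The upper and lower bounds are proved in Section 3, and Section 4 contains closing remarks.

## 2. Preliminaries

We use the Euclidean norm, and write $\mathbf 1=(1,\dots,1)^T$. The Hausdorff distance between nonempty compact sets is
$$d_H(X,Y)=\max\Big\{\max_{x\in X}\operatorname{dist}(x,Y),\ \max_{y\in Y}\operatorname{dist}(y,X)\Big\}.$$
The letters $c$ and $C$ denote positive constants that depend only on $k$ and $r$, and may change from line to line.

Let $D\subseteq K\subseteq\mathbb R^k$ be nonempty, closed and convex. Let $f=(f_1,\dots,f_r)$ have convex, differentiable components on $\mathbb R^k$. Then $f$ is continuously differentiable [11, Corollary 25.5.1]. Its Jacobian $f'(x)$ has the rows $\nabla f_i(x)^T$.

**Definition 2.1.** A *convex penalty function* for $D$ is a convex function $P:\mathbb R^k\to[0,+\infty)$ whose zero set is $D$. For $t>0$, put $f^{(t)}=f+tP\mathbf 1$. The set $S(t)$ consists of the *weak efficient solutions* of $\min_{x\in K}f^{(t)}(x)$, that is, of the points $x\in K$ such that no $y\in K$ satisfies $f_i^{(t)}(y)<f_i^{(t)}(x)$ for all $i$.

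**Definition 2.2.** We say that *condition* (A) holds if there exist $a\in D$, a compact convex set $Q\subseteq K$, and numbers $\mu,G>0$ such that, for $i=1,\dots,r$,

(1) $\{x\in K:f_i(x)\le f_i(a)\}\subseteq Q$;

(2) for all $x,y\in Q$, we have $\|\nabla f_i(x)\|\le G$ and
$$f_i(y)\ge f_i(x)+\langle\nabla f_i(x),y-x\rangle+\frac\mu2\|y-x\|^2.$$

Condition (A) does not involve $P$. It holds if every $f_i$ is strongly convex on $K$. It also holds if the sets in (1) are bounded and the $f_i$ have continuous, positive definite Hessians, as in [9, Example 3.6].

Assume (A). Replace $f(x)$ by $\mu G^{-2}(f(Gx/\mu)-f(a))$ and $P(x)$ by $\mu G^{-2}P(Gx/\mu)$, and multiply $a,D,K,Q$ by $\mu/G$. This multiplies $S(t)$ by $\mu/G$. In the rest of this section and in Subsection 3.1, we therefore assume (A) with
$$\mu=G=1,\qquad f(a)=0.\tag{2.1}$$
For $x,y\in Q$, we then have $\|x-y\|^2\le\langle\nabla f_1(x)-\nabla f_1(y),x-y\rangle\le2\|x-y\|$. Hence $\operatorname{diam}Q\le2$, and $|f_i|\le2$ on $Q$.

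The next lemma is the classical estimate for one objective.

**Lemma 2.3.** *Let $\varphi$ be continuous on $Q$, with $\varphi-\frac12\|\cdot\|^2$ convex. Then $\varphi+tP$ has a unique minimizer $y(t)$ on $Q$, which is continuous in $t$. For $x\in Q$ and $0<s<t$,*
$$\varphi(x)+sP(x)\ge\varphi(y(s))+sP(y(s))+\tfrac12\|x-y(s)\|^2,\tag{2.2}$$
$$\varphi(y(t))-\varphi(y(s))\ge\tfrac12\|y(t)-y(s)\|^2.\tag{2.3}$$

**Proof.** Existence, uniqueness, continuity and (2.2) follow from strong convexity and the compactness of $Q$. Adding the optimality inequalities at $s$ and $t$ gives $P(y(t))\le P(y(s))$. Now (2.2) with $x=y(t)$ gives (2.3). □

For $\omega\in\mathbb R^r$, put $\sigma(\omega)=\sum_i\omega_i$ and $f_\omega=\sum_i\omega_if_i$. Let $\Delta=\{\lambda\in\mathbb R^r_+:\sigma(\lambda)=1\}$, with the measure $d\lambda=d\lambda_1\cdots d\lambda_{r-1}$ (the unit mass if $r=1$).

**Theorem 2.4** (see [4, Chapter 3]). *A point is a weak efficient solution for finitely many convex objectives on a convex set if and only if it minimizes some convex combination of the objectives on that set.*

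For $\lambda\in\Delta$, let $x(\lambda,t)$ be the minimizer of $f_\lambda+tP$ on $Q$, and let $v(\lambda,t)$ be the minimum value. Both are continuous in $(\lambda,t)$. By (A), every point of $K\setminus Q$ has a larger value than $a$. Therefore
$$S(t)=\{x(\lambda,t):\lambda\in\Delta\},$$
which is nonempty and compact.

For a nonempty $I\subseteq\{1,\dots,r\}$, let $S_I(t)\subseteq S(t)$ be the subset given by the weights supported in $I$. This is the penalized solution set of the subfamily $(f_i)_{i\in I}$, which also satisfies (A). Finally, for $y\in Q$, put
$$F(\lambda,t)=f_\lambda(x(\lambda,t)),\qquad m(\lambda)=\min_Qf_\lambda,\qquad\gamma(y;\lambda,t)=f_\lambda(y)+tP(y)-v(\lambda,t).$$
By (2.3), $F(\lambda,\cdot)$ is nondecreasing. By (2.2) and (A),
$$\gamma(y;\lambda,t)\ge\tfrac12\|y-x(\lambda,t)\|^2,\tag{2.4}$$
$$2(f_\lambda(y)-m(\lambda))\le\|\nabla f_\lambda(y)\|^2\le1.\tag{2.5}$$

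## 3. The Penalized Solution Sets and Their Variation

We first construct two bounded monotone functions of $t$ that register the movement of $S(t)$.

### 3.1. The estimates for the penalized problems

**Lemma 3.1.** *There is a nondecreasing function $\Phi:(0,+\infty)\to[0,C]$ such that*
$$d_H(S(s),S(t))^{r+1}\le\Phi(t)-\Phi(s),\qquad0<s<t.$$

**Proof.** Since $v(\lambda,\cdot)$ is nondecreasing, the sets
$$U(t)=\{w\in[-3,5]^r:\langle\lambda,w\rangle\ge v(\lambda,t)-\|\lambda\|\text{ for all }\lambda\in\Delta\}$$
decrease with $t$. Let $d=d_H(S(s),S(t))\le2$, and choose $\lambda$ with $\|x(\lambda,s)-x(\lambda,t)\|\ge d$. By (2.4),
$$v(\lambda,t)-v(\lambda,s)\ge\gamma(x(\lambda,t);\lambda,s)\ge d^2/2.$$

Put $z=f^{(s)}(x(\lambda,s))$. Comparison with $a$ gives $0\le sP(x(\lambda,s))\le2$, so $z\in[-2,4]^r$. Also, $\langle\lambda',z\rangle\ge v(\lambda',s)$ for every $\lambda'\in\Delta$, with equality for $\lambda'=\lambda$. Hence the unit ball centered at $z$ lies in $U(s)$.

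Since $\|\lambda\|\le1$, the points $w$ of this ball with
$$\langle\lambda/\|\lambda\|,\,w-z\rangle<-1+d^2/2$$
do not belong to $U(t)$. They form a cap of height $d^2/2$, whose volume is at least $cd^{r+1}$. We can take $\Phi(t)=c^{-1}(8^r-\operatorname{vol}U(t))$. □

This gives the desired exponent when $r<k$. For the remaining cases, we need to change the weight and the penalty parameter together.

**Lemma 3.2.** (1) *Let $y=x(\lambda,\tau)$, $\omega\in\mathbb R^r_+\setminus\{0\}$, and $\sigma=\sigma(\omega)$. Then*
$$\gamma\Big(y;\frac\omega\sigma,\frac\tau\sigma\Big)\le\frac{\|f'(y)^T(\omega-\lambda)\|^2}{2\sigma^2}.$$

(2) *Let $y\in Q$, $\lambda\in\Delta$, $\rho>0$, and $0<s<u<t$. Suppose that $\gamma(y;\lambda,u)\le\rho^2/2$, while $\gamma(y;\lambda,s)\ge2\rho^2$ and $\gamma(y;\lambda,t)\ge2\rho^2$. Then*
$$F(\lambda,s)<f_\lambda(y)-\rho^2<F(\lambda,t).$$

**Proof.** (1) The optimality of $y$ gives $\langle\nabla f_\lambda(y),x-y\rangle+\tau(P(x)-P(y))\ge0$ for $x\in Q$. With $g=f'(y)^T(\omega-\lambda)$, strong convexity yields
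$$f_\omega(x)+\tau P(x)-f_\omega(y)-\tau P(y)\ge\langle g,x-y\rangle+\frac\sigma2\|x-y\|^2\ge-\frac{\|g\|^2}{2\sigma}.$$
It remains to divide by $\sigma$.

(2) For $\tau\in\{s,t\}$, consider the affine function
$$\ell_\tau(\xi)=f_\lambda(y)-F(\lambda,\tau)+\xi\big(P(y)-P(x(\lambda,\tau))\big).$$
We have $\ell_\tau(\tau)=\gamma(y;\lambda,\tau)\ge2\rho^2$ and $\ell_\tau(u)\le\gamma(y;\lambda,u)\le\rho^2/2$. Thus $\ell_s$ is decreasing and $\ell_t$ is increasing. It follows that $\ell_s(0)>2\rho^2$ and $\ell_t(0)<\rho^2/2$, which proves the claim. □

Now let $r=k$, and define
$$E(t)=\{x(\lambda,t):\lambda\in\Delta\text{ has a zero coordinate}\},$$
$$\Psi(t)=\int_\Delta\sqrt{2(F(\lambda,t)-m(\lambda))}\,d\lambda.$$
For $k=1$, the set $E(t)$ is empty, and the distance to it is $+\infty$. The function $\Psi$ is nondecreasing, and $0\le\Psi\le1$ by (2.5). The next lemma shows that $\Psi$ registers, with the exponent $k$, every movement that takes place away from the sets $E(\tau)$.

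**Lemma 3.3.** *Let $r=k$, $0<s<t$, and $\varepsilon>0$. Suppose that $y_0$ belongs to one of the sets $S(s)$, $S(t)$, and has distance at least $\varepsilon$ from the other. Suppose also that $\operatorname{dist}(y_0,E(\tau))\ge\varepsilon$ for all $\tau\in[s,t]$. Then*
$$\Psi(t)-\Psi(s)\ge c\,\varepsilon^k.$$

**Proof.** Put $\rho=\varepsilon/6$.

*Step 1. A path along which all objectives change equally.* We use the scalarizing function of Pascoletti and Serafini [10],
$$h(x)=\max_i\,(f_i(x)-f_i(y_0))=\max_{\lambda\in\Delta}\,(f_\lambda(x)-f_\lambda(y_0)).$$
Let $y(\tau)$ minimize $h+\tau P$ on $Q$, as in Lemma 2.3. The function $f_\lambda(x)-f_\lambda(y_0)+\tau P(x)$ is continuous, convex in $x$ and linear in $\lambda$, so it has a saddle point on the compact convex set $Q\times\Delta$. Thus there is $\lambda(\tau)\in\Delta$ such that $y(\tau)=x(\lambda(\tau),\tau)$, and such that every index $i$ with $\lambda_i(\tau)>0$ attains the maximum in $h(y(\tau))$.

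Write $y_0=x(\lambda,\tau_0)$, where $\tau_0\in\{s,t\}$. For $x\in Q$,
$$h(x)+\tau_0P(x)\ge f_\lambda(x)-f_\lambda(y_0)+\tau_0P(x)\ge\tau_0P(y_0),$$
so $y(\tau_0)=y_0$. At the other endpoint, $\|y(\tau)-y_0\|\ge6\rho$. By continuity, there is a compact interval $T\subset(s,t)$ on which
$$2\rho\le\|y(\tau)-y_0\|\le4\rho,$$
with the two bounds attained at the two endpoints of $T$.

Let $\tau\in T$. Since $y(\tau)\notin E(\tau)$, all coordinates of $\lambda(\tau)$ are positive. Hence
$$f(y(\tau))=f(y_0)+h(y(\tau))\mathbf 1.\tag{3.1}$$
For $u\in\{s,t\}$, we have $\|y(\tau)-y(u)\|\ge2\rho$. By (3.1) and (2.2), it follows that for *every* $\lambda\in\Delta$,
$$\begin{aligned}\gamma(y(\tau);\lambda,u)&\ge f_\lambda(y(\tau))+uP(y(\tau))-f_\lambda(y(u))-uP(y(u))\\&\ge h(y(\tau))+uP(y(\tau))-h(y(u))-uP(y(u))\ \ge\ 2\rho^2.\end{aligned}\tag{3.2}$$

*Step 2. Each point of this path is almost optimal for many weights.* Fix $\tau\in T$, and write $y=y(\tau)$ and $J=f'(y)$. Consider the sets
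$$W=\{\omega\in\mathbb R^k:\|J^T(\omega-\lambda(\tau))\|\le\rho\,\sigma(\omega)\},$$
$$\Omega=\{\omega\in\mathbb R^k:\omega_i>0\text{ for all }i,\ \ \tau/t<\sigma(\omega)<\tau/s\}.$$
The set $W$ is convex, the set $\Omega$ is open and bounded, and both contain $\lambda(\tau)$.

Take $\omega\in W\cap\overline\Omega$, and put $\lambda=\omega/\sigma(\omega)$ and $u=\tau/\sigma(\omega)\in[s,t]$. Lemma 3.2(1) gives
$$\gamma(y;\lambda,u)\le\rho^2/2.\tag{3.3}$$
By (3.2), we have $s<u<t$. By (2.4), we have $\|x(\lambda,u)-y_0\|\le5\rho<\varepsilon$, so $\lambda$ has no zero coordinate. Thus $\omega\in\Omega$. The connected set $W$ therefore misses the boundary of $\Omega$, and so $W\subseteq\Omega$.

If some $\nu\ne0$ satisfied $\|J^T\nu\|\le\rho\,\sigma(\nu)$, then $W$ would contain the ray $\lambda(\tau)+\mathbb R_+\nu$. This is impossible, as $\Omega$ is bounded. Applying this to $\nu$ and $-\nu$, we obtain
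$$\|J^T\nu\|>\rho\,|\sigma(\nu)|\quad\text{for all }\nu\ne0.\tag{3.4}$$
In particular, $J$ is invertible. The half ellipsoid
$$Z=\{\lambda(\tau)+\nu:\|J^T\nu\|\le\rho,\ \sigma(\nu)\ge0\}$$
lies in $W$ and has volume $c\rho^k/|\det J|$. By (3.4), $1\le\sigma\le2$ on $Z$.

Let $\Lambda_\tau=\{\omega/\sigma(\omega):\omega\in Z\}$, a compact subset of $\Delta$. In the coordinates $\omega=\xi\lambda$, the volume element is $\xi^{k-1}d\xi\,d\lambda$. For fixed $\lambda$, the set $\{\xi:\xi\lambda\in Z\}$ is an interval of length at most $2\rho/\|J^T\lambda\|$. Since $J^T\lambda=\nabla f_\lambda(y)$, we deduce that
$$\int_{\Lambda_\tau}\frac{d\lambda}{\|\nabla f_\lambda(y(\tau))\|}\ge\frac{\operatorname{vol}Z}{2^k\rho}\ge\frac{c\rho^{k-1}}{|\det f'(y(\tau))|}.\tag{3.5}$$
Moreover, (3.1)–(3.3) and Lemma 3.2(2) show that
$$F(\lambda,s)<f_\lambda(y_0)+h(y(\tau))-\rho^2<F(\lambda,t),\qquad\lambda\in\Lambda_\tau.\tag{3.6}$$

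*Step 3. The same determinant bounds the speed of the path.* Let $Y$ be the interval $h(y(T))$. By (2.3), the formula $z(h(y(\tau)))=y(\tau)$ defines a continuous map $z:Y\to Q$. The endpoints of this curve are at distance at least $2\rho$ from each other.

By (3.1), $f(z(\eta))=f(y_0)+\eta\mathbf 1$. Since $f'(z(\eta))$ is invertible, the inverse function theorem shows that $z$ is continuously differentiable, with $z'(\eta)=f'(z(\eta))^{-1}\mathbf 1$. The rows of $f'$ have norm at most $1$ on $Q$, so its cofactors have absolute value at most $1$ by Hadamard's inequality. Therefore
$$2\rho\le\int_Y\|z'(\eta)\|\,d\eta\le k^{3/2}\int_Y\frac{d\eta}{|\det f'(z(\eta))|}.\tag{3.7}$$

*Step 4. Integration.* We have
$$\Psi(t)-\Psi(s)=\int_\Delta\int_{F(\lambda,s)}^{F(\lambda,t)}\frac{d\xi}{\sqrt{2(\xi-m(\lambda))}}\,d\lambda.$$
Substitute $\xi=f_\lambda(y_0)+\eta-\rho^2$ and interchange the integrals. For $\eta=h(y(\tau))\in Y$, the domain of integration in $\lambda$ contains $\Lambda_\tau$, by (3.6). There $\xi<f_\lambda(y(\tau))$, so the denominator is at most $\|\nabla f_\lambda(y(\tau))\|$, by (2.5). Hence (3.5) and (3.7) give
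$$\Psi(t)-\Psi(s)\ge c\rho^{k-1}\int_Y\frac{d\eta}{|\det f'(z(\eta))|}\ge c\rho^k.\qquad\square$$

### 3.2. The variation theorem

**Theorem 3.4.** *Assume that condition* (A) *holds, and let $p=\min\{k,r+1\}$. For every convex penalty function $P$ for $D$, there is a nondecreasing function $\Phi:(0,+\infty)\to[0,C(G/\mu)^p]$ such that*
$$d_H(S(s),S(t))^p\le\Phi(t)-\Phi(s),\qquad0<s<t.$$
*Consequently, for every increasing sequence $\{t_n\}_n$ of positive numbers,*
$$\sum_nd_H(S(t_n),S(t_{n+1}))^p\le C\Big(\frac G\mu\Big)^p,$$
*where $C$ depends only on $k$ and $r$.*

**Proof.** We may assume (2.1). If $r<k$, the claim is Lemma 3.1.

Let $r\ge k$ and $s<t$, and suppose that $d=d_H(S(s),S(t))>0$. Write $\{s,t\}=\{u,u'\}$ in such a way that some point $y_0\in S(u)$ has distance $d$ from $S(u')$.

Suppose that $r=k$. If $\operatorname{dist}(y_0,E(\tau))\ge d/2$ for all $\tau\in[s,t]$, then Lemma 3.3 gives $d^k\le C(\Psi(t)-\Psi(s))$. Otherwise, there are $\tau\in[s,t]$ and a set $I$ of $k-1$ indices such that $S_I(\tau)$ has a point within $d/2$ of $y_0$. This point has distance at least $d/2$ from $S_I(u')\subseteq S(u')$. Hence
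$$(d/2)^k\le d_H(S_I(\tau),S_I(u'))^k\le\Phi_I(t)-\Phi_I(s),$$
where $\Phi_I$ is the function given by Lemma 3.1 for the subfamily $(f_i)_{i\in I}$. We can therefore take
$$\Phi=C\Big(\Psi+\sum_{|I|=k-1}\Phi_I\Big),$$
the sum being omitted when $k=1$.

Suppose that $r>k$. Write $y_0=x(\lambda,u)$, and consider the polyhedron
$$X=\{\omega\in\mathbb R^r_+:f'(y_0)^T\omega=f'(y_0)^T\lambda\}.$$
By Lemma 3.2(1) and (2.4), $y_0=x(\omega/\sigma(\omega),u/\sigma(\omega))$ for every nonzero $\omega\in X$. Since $y_0\notin S(u')$, the function $\sigma-u/u'$ has no zero on $X$. Its absolute value is thus affine and positive on $X$, and attains its minimum at a vertex $\omega^*$.

Since $X$ is defined in $\mathbb R^r_+$ by $k$ equations, $\omega^*$ has at most $k$ nonzero coordinates. Since $\lambda\in X$, the number $\sigma(\omega^*)$ lies between $u/u'$ and $1$. So $\tau=u/\sigma(\omega^*)$ lies in $[s,t]$, and $y_0\in S_I(\tau)$ for some $I$ with $|I|=k$. Therefore
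$$d^k\le d_H(S_I(\tau),S_I(u'))^k\le\Phi_I(t)-\Phi_I(s),$$
where $\Phi_I$ is now given by the case $r=k$. We take $\Phi=\sum_{|I|=k}\Phi_I$. □

**Corollary 3.5.** *Under the assumptions of Theorem 3.4, let $\varepsilon>0$ and $M=C(G/(\mu\varepsilon))^p$. Then $d_H(S(t_n),S(t_{n+1}))\ge\varepsilon$ for at most $M$ indices $n$. Moreover, one can choose at most $M+1$ of the sets $S(t)$ so that every $S(t)$, $t>0$, is within Hausdorff distance $\varepsilon$ of one of them.*

**Proof.** The first claim is immediate. For the second, cover the range of $\Phi$ by at most $M+1$ intervals of length $\varepsilon^p$, and choose one parameter from each nonempty preimage. □

### 3.3. The sharpness of the exponent

Let $k\ge2$, $r\ge1$, and $p=\min\{k,r+1\}$. Let $e_1,\dots,e_k$ be the standard basis, $B_R$ the closed ball of radius $R$ about the origin, and $\pi_X$ the projection onto a closed convex set $X$. We consider the problem
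$$K=\mathbb R^k,\qquad D=B_1,\qquad f_i(x)=\tfrac12\|x-a_i\|^2,\tag{3.8}$$
where $a_i=3e_1+e_i$ for $2\le i\le p-1$, and $a_i=3e_1$ for the other indices. It satisfies (A).

The simplex $A=\operatorname{conv}\{a_1,\dots,a_r\}$ has dimension $p-2$ and lies in the hyperplane $L=\{x:x_p=0\}$. On $A$, we have $3\le\|b\|<4$, and the map $b\mapsto b/\|b\|$ is bi-Lipschitz. Hence there is $c_0\in(0,1]$ such that, for $0<\delta\le1/4$, the set $A$ contains
$$N(\delta)=\lceil c_0\delta^{2-p}\rceil$$
points whose directions $b/\|b\|$ are pairwise more than $18\delta$ apart. Put $c_1=4^{-p}c_0/12$.

We build the penalty function from nested convex sets, following the approach of [1, 2, 12]. Cutting disjoint caps from a ball is a familiar device in metric entropy estimates (see [3]).

**Lemma 3.6.** *Let $\{\varepsilon_n\}_n$ be positive and nonincreasing, with $\sum_n\varepsilon_n^p\le c_1$. Then there are compact convex sets $B_2\supseteq D_1\supseteq D_2\supseteq\cdots$ with intersection $B_1$ such that*
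$$d_H(\pi_{D_n}(A),\pi_{D_{n+1}}(A))\ge\varepsilon_n/2\quad\text{for all }n.$$

**Proof.** We first construct a finite chain. Let $0<\delta\le1/4$ and $1\le R'<R\le2$, with $R^2-R'^2=16\delta^2$. Choose $b_1,\dots,b_N\in A$ as above, where $N=N(\delta)$, and put
$$u_j=\frac{b_j}{\|b_j\|},\qquad w_j^\pm=\sqrt{1-\delta^2}\,u_j\pm\delta e_p,\qquad H_j^\pm=\{x:\langle w_j^\pm,x\rangle\le R'\}.$$
If $x\in B_R$ and $\langle w_j^\pm,x\rangle\ge R'$, then $\|x-Rw_j^\pm\|^2\le2R(R-R')\le32\delta^2$. As $\|w_j^\pm-u_j\|\le\sqrt2\,\delta$, this gives $\|x-Ru_j\|\le9\delta$. So the closed caps belonging to different indices $j$ are disjoint.

The projection of $b_j$ onto $H_j^+$ is
$$y_j=b_j-\big(\|b_j\|\sqrt{1-\delta^2}-R'\big)w_j^+.$$
It satisfies $\langle w_j^+,y_j\rangle=R'$ and $\|y_j\|^2=R'^2+\|b_j\|^2\delta^2\le R^2$. Thus $y_j$ lies in a cap with index $j$, and so $y_j\in H_l^\pm$ for all $l\ne j$. Also,
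$$\operatorname{dist}(y_j,L)\ge(3\sqrt{1-\delta^2}-2)\delta\ge\delta/2.$$

Starting from $B_R$, intersect successively with $H_1^+,H_1^-,\dots,H_N^+,H_N^-$, and replace the last set by its subset $B_{R'}$. After an even number of steps, the set is symmetric about $L$, so the projection of $A$ onto it lies in $L$. After $2j-1$ steps, the set contains $y_j$ and lies in $H_j^+$, so $b_j$ projects to $y_j$. Each of the $2N$ steps therefore moves the projection of $A$ by at least $\delta/2$.

Next, we join such chains. Note that $\varepsilon_1\le1/4$. For $m\ge2$, let $M_m$ be the number of indices $n$ with $2^{-m-1}<\varepsilon_n\le2^{-m}$. Form a nonincreasing sequence $\{\delta_j\}_j$ by listing each value $2^{-m}$ exactly $\lceil M_m/N(2^{-m})\rceil$ times. Then
$$\sum_j\delta_j^2\le\sum_{m\ge2}4^{-m}+\frac1{c_0}\sum_{m\ge2}M_m2^{-mp}\le\frac1{12}+\frac{2^p}{c_0}\sum_n\varepsilon_n^p\le\frac16.$$
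The radii $R_j=(1+16\sum_{i\ge j}\delta_i^2)^{1/2}$ are thus less than $2$ and decrease to $1$. Let $\{D_n\}_n$ be the concatenation of the chains from $B_{R_j}$ to $B_{R_{j+1}}$. For every $m$, its first $M_2+\dots+M_m$ steps have $\delta\ge2^{-m}$. Hence its $n$-th step has $\delta\ge\varepsilon_n$. □

**Theorem 3.7.** *Let $k\ge2$, $r\ge1$, and $p=\min\{k,r+1\}$, and consider the problem* (3.8).

(1) *Let $\{\varepsilon_n\}_n$ be positive and nonincreasing, with $\sum_n\varepsilon_n^p\le c_1$. Let $t_1>0$ and $t_{n+1}\ge10^6\varepsilon_{n+1}^{-4}t_n$. Then there is a differentiable convex penalty function for $D$ such that*
$$d_H(S(t_n),S(t_{n+1}))\ge\varepsilon_n/4\quad\text{for all }n.$$

(2) *Let $\{t_n\}_n$ be any positive sequence with $\inf_nt_{n+1}/t_n>1$. Then there is a differentiable convex penalty function for $D$ such that*
$$\sum_nd_H(S(t_n),S(t_{n+1}))^q=+\infty\quad\text{for all }0<q<p.$$

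**Proof.** (1) Take the sets $D_n$ of Lemma 3.6. Put $\theta_n=\varepsilon_n^2/640$, so that $t_{n+1}\ge2\theta_{n+1}^{-2}t_n$, and define
$$P(x)=\sum_n\beta_n\operatorname{dist}(x,D_n)^2,\qquad\beta_n=\frac1{\theta_nt_n}.\tag{3.9}$$
We have $t_n\beta_{n+1}\le\theta_{n+1}/2$ and $\beta_{n+1}\le\beta_n/2$. Hence $t_n\sum_{m>n}\beta_m\le\theta_n$. The series (3.9) and the series of its gradients converge locally uniformly. Thus $P$ is convex and differentiable, and its zero set is $\bigcap_nD_n=D$.

By Theorem 2.4, $S(t_n)$ consists of the minimizers of $\frac12\|\cdot-b\|^2+t_nP$, where $b\in A$. Let $x$ be such a minimizer, and put $y=\pi_{D_n}(b)$ and $\zeta=\operatorname{dist}(x,D_n)$. The distance from $y$ to $D_m$ is zero for $m\le n$, and at most $1$ for $m>n$. Therefore $t_nP(y)\le\theta_n$, and
$$\tfrac12\|x-b\|^2+\zeta^2/\theta_n\le\tfrac12\|y-b\|^2+\theta_n.$$
Since $\langle y-b,\pi_{D_n}(x)-y\rangle\ge0$ and $\|y-b\|\le4$, we have $\langle y-b,x-y\rangle\ge-4\zeta$. It follows that
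$$\tfrac12\|x-y\|^2\le\theta_n+4\zeta-\zeta^2/\theta_n\le5\theta_n.$$
Thus $d_H(S(t_n),\pi_{D_n}(A))\le\sqrt{10\theta_n}=\varepsilon_n/8$. The claim follows from Lemma 3.6 and the triangle inequality.

(2) Let $\varepsilon_j=c\,(j\log^2(j+1))^{-1/p}$, with $c$ so small that $\sum_j\varepsilon_j^p\le c_1$. Since $\{t_n\}_n$ grows at least geometrically, there is a subsequence with
$$t_{n_{j+1}}\ge10^6\varepsilon_{j+1}^{-4}t_{n_j},\qquad n_{j+1}-n_j\le\kappa\log(j+1),$$
where $\kappa$ does not depend on $j$. Apply (1) to this subsequence. By the triangle inequality, one of the steps between $n_j$ and $n_{j+1}$ has length at least $\varepsilon_j/(4\kappa\log(j+1))$. The $q$-th powers of these numbers have an infinite sum for every $0<q<p$. □

For small $\varepsilon$, we may take in (1) a sequence whose first $\lfloor c\varepsilon^{-p}\rfloor$ terms equal $4\varepsilon$. Hence the bound on the number of steps in Corollary 3.5 has the exact order.

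The last example shows that strong convexity cannot be replaced by convexity in Theorem 3.4, whatever the exponent.

**Example 3.8.** Let $k=2$, $r=1$, and
$$K=[-1,1]\times[0,1],\qquad D=[-1,1]\times\{0\},\qquad f(x)=-x_2.$$
Let $y_n=((-1)^n/2,\,4^{-n})$ and $D_n=\operatorname{conv}(D\cup\{y_n\})$. These triangles decrease to $D$, and $y_n$ is the only minimizer of $f$ on $D_n$. By compactness, there is a nonincreasing sequence $\theta_n\in(0,1]$ such that every $x\in K$ with
$$f(x)+\operatorname{dist}(x,D_n)^2/\theta_n\le f(y_n)+\theta_n$$
satisfies $\|x-y_n\|\le1/4$.

Put $t_1=1$ and $t_{n+1}=2\theta_{n+1}^{-2}t_n$, and define $P$ by (3.9). As before, $t_nP(y_n)\le\theta_n$, so every point of $S(t_n)$ is within $1/4$ of $y_n$. Hence $d_H(S(t_n),S(t_{n+1}))\ge1/2$ for all $n$. Here $K$ is bounded and $f$ and $P$ are convex and differentiable, so the assumptions of [9, Theorem 3.5] hold.

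## 4. Conclusion

We have studied the total movement of the weak efficient sets generated by a convex penalty function. Under condition (A), Theorem 3.4 bounds their variation of order $\min\{k,r+1\}$. It needs no constraint qualification, no growth condition on $P$, and no Lipschitz continuity of the gradients. Theorem 3.7 shows that this order is the best possible for $k\ge2$. These bounds limit the number of large steps, but not the time at which they occur, so a small step does not certify that $S(t_n)$ is close to the solution set of the original problem. For $r>k$, our constant grows with the number of $k$-element subfamilies of the objectives, and we do not know whether it can be made independent of $r$.
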